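# The exact cost of bounded memory in wavelet divergence estimation and testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on divergence measures when $n$ observations are read once and only $S$ bits are kept. The densities live on $[0,1]$, are bounded above and below, and lie in a Haar–Besov ball of smoothness $0<s<1$. The memory is $S=n^{\gamma+o(1)}$, with $0<\gamma<\min\{4s,2/(4s+1)\}$. We find, with its exact constant and up to an additive $o(n^{-1/2})$, the locally minimax length of equal-tailed confidence intervals. We also find the exact asymptotic minimax power function of tests of $f=g$. Asymptotically normal statistics attain both. The results cover one sample with a known Lipschitz reference density (uniform, for the tests), and two independent samples of equal size for smooth Csiszár divergences with positive second derivative. The lower bounds hold for all one-pass procedures.

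## 1. Introduction

A divergence measure attaches to two densities $f,g$ a number that vanishes when $f=g$. The usual examples are the $L_2$, Kullback–Leibler, Tsallis and Rényi measures:

$$D_{L_2}=\int (f-g)^2,\qquad D_{KL}=\int f\log\frac fg,\qquad D_{T,\rho}=\frac{I_\rho-1}{\rho-1},\qquad D_{R,\rho}=\frac{\log I_\rho}{\rho-1}.$$

Here $I_\rho=\int f^\rho g^{1-\rho}$, with $\rho>0$ and $\rho\ne1$.

The paper [1] replaces the densities by linear wavelet estimators and seeks normal limit laws, from which tests and confidence statements are to follow. At the resolution chosen there, the estimator is a function of about $n^{1/4}$ running averages. It can therefore be computed in one pass, each observation being discarded once it is read.

This suggests the question answered here. **What is the best limit law available to any procedure that retains so little of the data?** To calibrate a test or an interval, and to know that it cannot be improved, one needs constants and distributions as well as rates.

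### 1.1. Goodness of fit

In the fitting problem, $g$ is known and the sample comes from $f$. Since divergences need not be symmetric, [1] asks whether $D(f,g)$ or $D(g,f)$ is the better one to use. Corollary 1 answers this for the Kullback–Leibler measure when $g$ is uniform and memory is the dominant constraint.

### 1.2. Comparison of two distributions

In the comparison problem both densities are unknown. We treat two independent samples of equal size, read side by side. Paired samples, unequal sizes and several passes are not covered.

### 1.3. Related work

Without a memory constraint, the rates for smooth integral functionals and the threshold $s=1/4$ go back to [2, 3, 4]. See [5, 6] for divergences. Sharp minimax testing is developed in [7]. The description of optimal intervals by a modulus of continuity follows Donoho [8].

With a memory constraint, Diakonikolas, Gouleakis, Kane and Rao [9] and Canonne and Yang [10] studied uniformity testing on a finite alphabet. Their bounds agree in order over part of the parameter range, and [10] asks for matching lower bounds elsewhere. Discrete entropy is treated in [11, 12], and one-pass curve estimation in [13]. These works concern orders of magnitude. I know of no earlier published result giving the exact power or interval length in a nonparametric divergence problem with bounded memory.

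Our lower bound draws on three earlier ideas:

- Predicting the next observation from the memory state is used in [9].
- The logarithmic information cost of a counter was found by Braverman, Garg and Woodruff [14].
- Bounds on the score retained by a short message are developed in [15].

Closest to Theorem 1 is the work of Wu, Wang and Deng [16]. For Gaussian observations, they bound the Fisher information of the state by a multiple of $n(S+\text{dimension})/\log n$. In our problem the dimension is much larger than $S$. We need a bound with no dimension term and with the sharp constant, which holds with high probability as well as on average.

Under the conditions of Section 2, we establish the following.

a) Among about $K$ fine Haar coefficients, $S$ bits retain at most as much score as $2S/\log_2(n/K)$ exact coefficients (Theorem 1).

b) An asymptotically normal estimator gives confidence intervals of explicit length (Theorem 2). No $S$-bit interval is locally uniformly shorter by a constant factor (Theorem 3).

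c) The minimax power of $S$-bit tests is an explicit Gaussian power function (Theorem 4).

Section 2 states the general results and the particular cases. Section 3 gives the applications, and Section 4 the proofs.

## 2. Results

### 2.1. General conditions

Let $\phi\in C^\infty((0,\infty)^2)$ satisfy $\phi_{11}>0$, where subscripts denote partial derivatives. Write $u=(u_i)_{i\le\nu}$ for the unknown densities, and put

$$J(u)=\int_0^1\phi(f(x),g(x))\,dx.$$

The data are independent rounds $Z_1,\dots,Z_n$ of one of two kinds.

- **One side** ($\nu=1$). Here $u=f$ and $Z_t=X_t\sim f$. The density $g$ is known, positive and Lipschitz on $[0,1]$. Exchanging the arguments of $\phi$ gives the opposite direction.
- **Two sides** ($\nu=2$). Here $u=(f,g)$ and $Z_t=(X_t,Y_t)\sim f\otimes g$. The function $\phi$ is homogeneous of degree one, as it is for every Csiszár divergence.

Set $\psi=f$ in the first case and $\psi=fg/(f+g)$ in the second. Define

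$$q=\frac{\phi_{11}(f,g)f^2}{2\psi^2},\qquad \sigma_u^2=\sum_{i\le\nu}\operatorname{Var}\big[\phi_i(f,g)(Z_{1i})\big].$$

The Hessian of $\phi$ in the unknown arguments is $2aa^{\mathsf T}$. Here $a=\sqrt{\phi_{11}/2}$ if $\nu=1$, and $a=\sqrt{\phi_{11}/2}\,(1,-f/g)$ if $\nu=2$. In both cases

$$\Big(\sum_i|a_i|\Big)^2=q,\qquad \sum_i a_i^2u_i=q\psi,\qquad \sum_i\frac1{u_i}=\frac1\psi. \tag{2.1}$$

**Definition 1.** An *$S$-bit procedure* has states $M_t$ in a set of size $2^S$, with $M_0$ fixed. The state $M_t$ is a measurable function of $t$, $M_{t-1}$, $Z_t$ and a random seed independent of the data. The output is a function of $M_n$ and the seed. Computation is unrestricted.

### 2.2. Wavelet setting

A dyadic interval $Q$ has level $l$ if $|Q|=2^{-l}$. Let $h_Q$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The Haar coefficients of $f$ are $\beta_Q(f)=|Q|^{-1/2}\int fh_Q$.

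**Assumption 1.** Fix $0<s<1$, $L>0$ and $0<\kappa_1<1<\kappa_2$. The unknown densities belong to

$$\mathcal F=\Big\{f:\ \textstyle\int f=1,\ \ \kappa_1\le f\le\kappa_2,\ \ |\beta_Q(f)|\le b_l:=L2^{-l(s+1/2)}\text{ for all }l\text{ and all }Q\text{ of level }l\Big\}.$$

This is the wavelet ball of $B^s_{\infty,\infty}$ used in [1], taken in the Haar basis. Its members oscillate by $O(|Q|^s)$ on each dyadic $Q$.

**Assumption 2.** $\log S/\log n\to\gamma$, where $0<\gamma<\min\{4s,\,2/(4s+1)\}$.

When $s\ge1/4$, this is the whole polynomial range in which the $n^{2/(4s+1)}$ cells of the rate-optimal unconstrained test do not fit in memory. Both assumptions are in force from now on. Put

$$k=\frac{(8s+4)S}{\log_2(n^{4s}/S)},\qquad \tau_n=\frac1n\sqrt{\frac2k},\qquad K=\tau_n^{-1/(2s+1)},\qquad e_n=K^{-2s}=K\tau_n .$$

Also put $\lambda=n/K$ and $j_*=\lfloor\log_2K\rfloor$. Then $k\sim 2S/\log_2\lambda$.

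For a fixed integer $W\ge0$, let $\mathcal Q$ be the set of dyadic intervals whose level is within $W$ of $j_*$. Let $p_{iQ}=\int_Qu_i$ and $\theta_{iQ}=p_{iQ}^{-1}\int h_Qu_i$. The standardized empirical coefficients form the vector

$$D_t=\Big(p_{iQ}^{-1/2}\sum_{r\le t}(h_Q-\theta_{iQ}1_Q)(Z_{ri})\Big)_{i\le\nu,\ Q\in\mathcal Q}.$$

Each coordinate has variance $(1+o(1))t$.

**Theorem 1.** *Uniformly over $u\in\mathcal F^\nu$, $t\le n$ and $S$-bit procedures with a fixed seed,*

$$\mathbb E\Big(\big|\mathbb E[D_t\mid M_t]\big|^2-tk\Big)_+=o(nk).$$

### 2.3. Main results

Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Define

$$w(t)=\sum_{l\ge0}2^l\min(t,b_l^2),\qquad \omega_u(\tau)=\int_0^1q(x)\,w\big(\tau\psi(x)\big)\,dx,$$

$$\ell_n(u)=\max\Big\{\frac{y\,\sigma_u}{\sqrt n}+\omega_u(x\tau_n):\ x,y\ge0,\ x^2+y^2\le4z^2\Big\}. \tag{2.2}$$

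The function $w$ is concave and nondecreasing, and $w(t)\asymp t^{2s/(2s+1)}$ near zero. Hence $\ell_n(u)\asymp\sigma_un^{-1/2}+e_n$. Write $\varrho_n=e_n+n^{-1/2}$.

An interval $[\hat J_-,\hat J_+]$ is called *valid on $\mathcal U$* if

$$\limsup_n\sup_{u\in\mathcal U}\mathbb P_u\big(J(u)<\hat J_-\big)\le\alpha\quad\text{and}\quad \limsup_n\sup_{u\in\mathcal U}\mathbb P_u\big(J(u)>\hat J_+\big)\le\alpha .$$

The next two theorems apply to both one-side and two-sides estimation.

**Theorem 2 (asymptotic normality).** *There is an $S$-bit procedure returning $\hat J,\hat v,\hat B$ such that, along every sequence $u=u_n\in\mathcal F^\nu$,*

$$\hat J-J(u)=\hat v\,\zeta_n-B_n+o_P(\varrho_n),\qquad \zeta_n\rightsquigarrow N(0,1),\qquad 0\le B_n\le\hat B,$$

*and $\hat B+2z\hat v\le\ell_n(u)+o_P(\varrho_n)$.*

*Consequently the interval $[\hat J-z\hat v,\ \hat J+\hat B+z\hat v]$, widened by a suitable deterministic $o(\varrho_n)$, is valid on $\mathcal F^\nu$. Its length is at most $\ell_n(u)+o_P(\varrho_n)$.*

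**Theorem 3 (optimality).** *Let $u^0\in\mathcal F^\nu$, let $\mathcal U$ be any sup-norm neighbourhood of $u^0$ in $\mathcal F^\nu$, and let $\eta>0$. No sequence of $S$-bit intervals valid on $\mathcal U$ satisfies*

$$\inf_{u\in\mathcal U}\mathbb P_u\big(\hat J_+-\hat J_-\le(1-\eta)\ell_n(u^0)\big)\to1 .$$

The two bounds agree to a factor $1+o(1)$ whenever $\sigma_{u^0}>0$ or $\liminf\sqrt n\,e_n>0$.

### 2.4. Particular cases

The divergence enters (2.2) only through $\sigma_u$ and $q$.

| Measure | $q$, one side | $q$, two sides |
|---|---|---|
| $D_{KL}(f,g)$ | $1/(2f)$ | $(f+g)^2/(2fg^2)$ |
| $D_{KL}(g,f)$ | $g/(2f^2)$ | $(f+g)^2/(2f^2g)$ |
| $D_{T,\rho}(f,g)$ | $\frac\rho2f^{\rho-2}g^{1-\rho}$ | $\frac\rho2f^{\rho-2}g^{-1-\rho}(f+g)^2$ |
| $D_{L_2}(f,g)$ | $1$ | not covered |

The Rényi measure is a smooth increasing function of the Tsallis measure, with derivative $1/I_\rho$. Its optimal length is therefore the Tsallis length divided by $I_\rho(f,g)$.

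**Corollary 1 (choice of direction).** *In one-side estimation, let $g$ be uniform and suppose also that $\gamma<1/(2s)-1$. For every nonuniform $f\in\mathcal F$, the ratio of the optimal length for $D_{KL}(g,f)$ to that for $D_{KL}(f,g)$ has lower limit greater than $1$.*

## 3. Applications

### 3.1. Statistical tests

Suppose in addition that $\phi(b,b)=0$ and that $\phi_1(b,b)$ does not depend on $b$. This holds for every measure in the table. In the one-side problem, take $g$ uniform.

Under $H_0:f=g$ we have $\sigma_u=0$, so the first-order normal approximation is degenerate. The following theorem takes its place.

**Theorem 4 (exact power).** *For $x>0$, let $\mathcal A_n(x)=\{u\in\mathcal F^\nu:J(u)\ge\omega_u(x\tau_n)\}$.*

*(a) There are $S$-bit tests with size at most $\alpha+o(1)$, uniformly over $H_0$, and power at least $\Phi(x-z)-o(1)$, uniformly over $\mathcal A_n(x)$.*

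*(b) Every sequence of $S$-bit tests of size at most $\alpha+o(1)$ has minimal power at most $\Phi(x-z)+o(1)$ over $\mathcal A_n(x)$.*

For example, in testing uniformity the minimax power is $\Phi(x-z)$ at the Kullback–Leibler separation

$$\frac12\,w\bigg(\frac xn\sqrt{\frac{\log_2(n^{4s}/S)}{(4s+2)S}}\bigg),$$

in either direction. So the two directions tie for testing, although they differ for estimation.

### 3.2. Confidence intervals

The classical efficient length is $2z\sigma_u/\sqrt n$. Formula (2.2) gives the exact loss relative to it.

**Corollary 2.** *Let $s>1/4$ and $\sigma_u>0$. Then $\ell_n(u)\sim2z\sigma_u/\sqrt n$ if and only if*

$$\frac{S}{n^{1/(2s)-1}\log n}\to\infty .$$

*For the budget $S\asymp n^{1/4}\log n$ of [1], this holds exactly when $s>2/5$.*

The plug-in estimator of [1] does not achieve this. Its projection bias over $\mathcal F$ can be of order $n^{-s/2}$, which exceeds $n^{-1/2}$. We do not use the limit theorems of [1].

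## 4. Proofs

Subsections 4.1 to 4.4 prove Theorems 1 to 4, and Subsection 4.5 proves the corollaries. The letters $c,C$ denote positive constants. By Assumption 2,

$$\min\{k,\ \lambda,\ K/k\}\ge n^c,\qquad S\asymp k\log n,\qquad n\tau_n=\sqrt{2/k}.$$

A quantity is *negligible* if it is smaller than every power of $1/n$. Entropies use natural logarithms.

### 4.1. Proof of Theorem 1

**Lemma 1.** *Let $\eta>0$, and let $N$ be large in terms of $\eta$. Let $\Sigma$ be the centred sum of at most $N$ independent signs with common mean $\theta\in[-\frac12,\frac12]$. Then $\Sigma$ can be coupled with $G\sim N(0,(1+\eta)N)$ so that $\mathbb E[G\mid\Sigma]=\Sigma$.*

*Proof.* By Strassen's theorem [18], such a coupling of two centred variables exists if $\mathbb E(\Sigma-b)_+\le\mathbb E(G-b)_+$ for all $b$. Adding centred summands increases the left side, so we may take $\lfloor N\rfloor$ of them. Replacing $\Sigma$ by $-\Sigma$ reduces the claim to $b\ge0$.

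Hoeffding's inequality gives $\mathbb P(\Sigma>y\sqrt N)\le e^{-y^2/2}$. This is at most $\mathbb P(G>y\sqrt N)$ for $y\ge y_0(\eta)$, which settles $b\ge y_0\sqrt N$. For $0\le b\le y_0\sqrt N$, use the central limit theorem, uniformly in $\theta$, and the strict gap $1-\theta^2\le1<1+\eta$. ∎

We also use the identity of Guo, Shamai and Verdú [17]. Let $\mu$ take at most $2^S$ values in a Euclidean space, and let $G$ be an independent standard Gaussian vector. Put

$$H(v)=I(\mu;\mu+\sqrt vG),\qquad \operatorname{mmse}(v)=\mathbb E\big|\mu-\mathbb E[\mu\mid\mu+\sqrt vG]\big|^2 .$$

The identity states that $H'(v)=-\operatorname{mmse}(v)/(2v^2)$. Since $0\le H\le S\ln2$ and mmse is nondecreasing,

$$\int_0^\infty\frac{\operatorname{mmse}(v)}{v}\,\frac{dv}v\le2S\ln2,\qquad \operatorname{mmse}(v)\le2vS. \tag{4.1}$$

**Step 1: a Gaussian version of a block.** Fix $\eta\in(0,1/4)$. Take $v\in[K\lambda^\eta,n\lambda^{-\eta}]$ and put $T=\lfloor v/(1+\eta)^2\rfloor$. Consider a block of rounds $(r,r']$ with $r'-r\le T$, and let $\xi=D_{r'}-D_r$.

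Given the block's counts $N_{iQ}$ at level $l$, the level-$l$ coordinates of $\xi$ are independent. Each $\sqrt{p_{iQ}}\,\xi_{iQ}$ is a centred sum of $N_{iQ}$ signs with mean $\theta_{iQ}=o(1)$.

If $N_{iQ}\le vp_{iQ}/(1+\eta)$, use Lemma 1 and fresh randomness to draw $\tilde\xi_{iQ}\sim N(0,v)$ with conditional mean $\xi_{iQ}$. Otherwise draw an independent $N(0,v)$ variable.

Working from coarse levels to fine ones shows that $\tilde\xi\sim N(0,vI)$, independently of $M_r$. Since $vp_{iQ}\ge c\lambda^\eta$, Chernoff's bound gives $\mathbb E[\tilde\xi\mid\text{data}]=\xi$ outside an event of negligible probability.

**Step 2: conditioning on the final state.** Write $\mu_r=\mathbb E[D_r\mid M_r]$. Fix an event $\mathcal E\in\sigma(M_t)$ of probability $\pi>0$, and let a star denote conditioning on $\mathcal E$. For $r<r'\le t$,

$$\mathbb E^*[\mu_r+\xi\mid M_{r'}]=\mu_{r'} . \tag{4.2}$$

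Without the star, this holds because the block is independent of the past and $M_{r'}$ is a function of $M_r$ and the block. Conditioning on $\mathcal E$ does not alter the law of the first $r'$ rounds given $M_{r'}$.

Given $M_r$, the starred law of the block has density $\mathbb P(\mathcal E\mid M_{r'})/\mathbb P(\mathcal E\mid M_r)$ with respect to its original law. Its mean Kullback–Leibler divergence from that law is therefore

$$d=\mathbb E^*\log\frac{\mathbb P(\mathcal E\mid M_{r'})}{\mathbb P(\mathcal E\mid M_r)}\ \ge0 .$$

Over any partition of $(0,t]$ into blocks, these numbers add up to $\log(1/\pi)$.

Let $V_r=\mathbb E^*|\mu_r|^2$. Define $H_r$ and $\operatorname{mmse}_r$ from the starred law of $\mu_r$.

**Step 3: the gain in one block.** Let $O=\mu_{r'}+\sqrt vG$, with $G$ independent of everything else. Put $\hat\mu=\mathbb E^*[\mu_{r'}\mid O]$ and $\Delta=\hat\mu-\mu_r$. By (4.2), $\hat\mu=\mathbb E^*[\mu_r+\xi\mid O]$. Expanding squares gives

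$$2\mathbb E^*\langle\xi,\Delta\rangle-\mathbb E^*|\Delta|^2=V_{r'}-\operatorname{mmse}_{r'}(v)-V_r-2\mathbb E^*\langle\xi,\mu_r\rangle . \tag{4.3}$$

The vector $\Delta$ depends only on the data and $G$, and both $\xi$ and $\Delta$ are bounded by a power of $n$. So $\xi$ may be replaced by $\tilde\xi$ on the left, at the cost of a negligible quantity divided by $\pi$.

Put $\Xi=\mu_r+\tilde\xi$. Let $\mathsf h$ denote starred differential entropy, and let $c_v=\frac12\dim(\xi)\log(2\pi v)$. Data processing and Gibbs' inequality give, respectively,

$$\mathsf h(\Xi\mid\mu_r)\ge c_v+\frac{\mathbb E^*|\tilde\xi|^2}{2v}-d,\qquad \mathsf h(\Xi\mid O)\le c_v+\frac{\mathbb E^*|\tilde\xi-\Delta|^2}{2v}.$$

The dimension cancels on subtraction:

$$\frac{2\mathbb E^*\langle\tilde\xi,\Delta\rangle-\mathbb E^*|\Delta|^2}{2v}\le I^*(\Xi;O)-I^*(\Xi;\mu_r)+d .$$

Since $\Xi\to\mu_{r'}\to O$ is a Markov chain, $I^*(\Xi;O)\le H_{r'}(v)$.

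By Pinsker's inequality, the starred laws of $(\mu_r,\Xi)$ and $(\mu_r,\mu_r+\sqrt vG)$ are at total variation distance $\delta\le\sqrt d$. They are thus mixtures with a common component of weight $1-\delta$. Revealing the mixture label changes a conditional entropy by at most $\ln2$. The two conditional entropies of $\mu_r$ therefore differ by at most $\delta S+1$, so that

$$I^*(\Xi;\mu_r)\ge H_r(v)-S\sqrt d-1 .$$

Up to the negligible term, (4.3) now yields

$$V_{r'}-V_r\le\operatorname{mmse}_{r'}(v)+2v\big(H_{r'}(v)-H_r(v)+d+S\sqrt d+1\big)+2\mathbb E^*\langle\xi,\mu_r\rangle. \tag{4.4}$$

**Step 4: summation over time and scale.** Cut $(0,t]$ at the integers in one residue class modulo $T$, and sum (4.4) over the blocks. The terms $H_r$ telescope. Using (4.1) at the endpoint $t$ and the Cauchy–Schwarz inequality, we get

$$V_t\le\sum_{\text{cuts }0<r<t}\operatorname{mmse}_r(v)+C\Big(vS+v\log\tfrac1\pi+S\sqrt{nv\log\tfrac1\pi}+n\Big)+2\mathbb E^*\sum\langle\xi,\mu_r\rangle+\frac{o(1)}\pi .$$

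Multiply by $\pi$. The bracket then contributes $o(nk)$ uniformly in $\pi$, because $v\le n\lambda^{-\eta}$.

Under the original law, $\sum\langle\xi,\mu_r\rangle$ is a sum of martingale differences, and $\operatorname{Cov}\xi\le(r'-r)I$. Its contribution is zero if $\pi=1$. In general it is at most

$$R_n:=2\big(n\max_r\mathbb E|\mu_r|^2\big)^{1/2}.$$

Averaging over the residue classes turns the first sum into $T^{-1}\sum_{0<r<t}\operatorname{mmse}_r(v)$. Next average over $\ln v$, whose range has length $(1-2\eta)\ln\lambda$. By (4.1), the result is at most

$$\frac{(1+\eta)^3}{1-2\eta}\cdot t\cdot\frac{2S\ln2}{\ln\lambda}\le(1+C\eta)\,tk .$$

We have proved

$$\mathbb E\big[1_{\mathcal E}|\mu_t|^2\big]\le\pi(1+C\eta)tk+o(nk)+R_n1_{\{\pi<1\}} .$$

The case $\pi=1$ gives $\max_r\mathbb E|\mu_r|^2=O(nk)$, so $R_n=O(n\sqrt k)=o(nk)$. Now take $\mathcal E=\{|\mu_t|^2>tk\}$ and let $\eta\downarrow0$. ∎

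### 4.2. Proof of Theorem 2

Write $J(u)=\int F(x,u(x))\,dx$. After a modification away from $[\kappa_1,\kappa_2]^\nu$, the function $F(x,\cdot)$ is smooth and compactly supported. Its derivatives are bounded and Lipschitz in $x$.

Let $u_Q$ and $F_Q$ be the averages of $u$ and $F(x,\cdot)$ over $x\in Q$. Let $u^{(j)}$ be the histogram projection of $u$ at level $j$, and put $\delta_j=2^{-js}$.

The next lemma is the classical iterated bias correction.

**Lemma 2.** *Let $\Lambda\ge n^c$, and let $N$ have independent Poisson coordinates with means $\Lambda v_i$, where $v\in[\kappa_1,\kappa_2]^\nu$. There is a function $F_Q^\Lambda$ such that, uniformly in $Q$ and $v$,*

$$\mathbb EF_Q^\Lambda(N/\Lambda)=F_Q(v)+O(n^{-2}),\qquad \|F_Q^\Lambda-F_Q\|_{C^2}=O(1/\Lambda).$$

*Proof.* For smooth compactly supported $\Psi$, Taylor's formula through order $2r-1$ gives $\mathbb E\Psi(N/\Lambda)=(1+\mathcal L)\Psi(v)+O(\Lambda^{-r})$. The coefficients of the differential operator $\mathcal L$ are central moments of orders at least two. These are polynomials in $v$ with coefficients $O(1/\Lambda)$. Take $F_Q^\Lambda=\sum_{i<r}(-\mathcal L)^iF_Q$, with $r\ge2/c$. ∎

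Fix a small $\eta>0$ and a large $W$. Choose levels $m,j_1$ and a power of two $k_1$ with

$$2^m\asymp n^{\gamma/8},\qquad 2^{j_1}\asymp K/\log^3n,\qquad k_1\asymp k/\log^2n .$$

To make cell counts independent, we use a Poisson number of observations from each sample within a given stretch of rounds. A stretch is too short only with negligible probability. On that event, or if memory overflows, the output is arbitrary. Real running sums are rounded to precision $n^{-3}$.

**Step 1: a pilot.** Form level-$m$ histograms from the first $\lfloor\sqrt n\rfloor$ rounds, clipped to $[\kappa_1,\kappa_2]$. They give a number $\tilde\sigma$ and level-$m$ step functions $\tilde a,\tilde q,\tilde\psi$. With probability tending to one, these are uniformly within $n^{-c}$ of $\sigma_u,a,q,\psi$.

Round $\tilde a$ to multiples of $1/n_0$, where $n_0=\lceil\log^{10}n\rceil$. Steps 2 and 4 use the same Poisson samples, of mean size $n'=n-n^{2/3}$, drawn from the later rounds. We analyse them conditionally on an accurate pilot.

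**Step 2: the coarse part.** Plug the normalized level-$m$ histograms of these samples into $J$. By Taylor's formula, the result is

$$J(u^{(m)})+\mathcal S_n+o_P(n^{-1/2}).$$

Here $\mathcal S_n$ is $1/n'$ times the sum, over each sample $i$, of the centred values of $\phi_i(f,g)$. It has mean zero and variance $\sigma_u^2/n'$.

**Step 3: the intermediate levels.** For $m\le j<j_1$, the difference $J(u^{(j+1)})-J(u^{(j)})$ is the average over level-$j$ intervals of

$$G_Q=\tfrac12F_{Q^+}(u_{Q^+})+\tfrac12F_{Q^-}(u_{Q^-})-F_Q(u_Q),$$

where $Q^\pm$ are the halves of $Q$. The first-order terms cancel up to $O(\delta_j|Q|)$, so $G_Q=O(\delta_j^2)$.

Let $b=\min(2^j,k_1)$. Let $E$ be the largest power of two not exceeding $\max\{1,\min(2^j/b,\ n\delta_j^22^{-j})\}$. Divide the level-$j$ intervals into $bE$ equal groups, and draw one interval uniformly from each group. Divide the stream into $E$ episodes. In each episode, count the observations in the halves of $b$ of the drawn intervals, using Poisson samples of mean size $n/(2E)$.

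Each drawn interval has exposure $\Lambda=n2^{-j}/(2E)$. Since $\Lambda\ge c\min(\delta_j^{-2},n2^{-j})\ge n^c$, Lemma 2 applies to the three terms of $G_Q$. The resulting estimator has bias $O(n^{-2})$. The gradients of its three terms differ by $O(\delta_j+1/\Lambda)$, so its variance is $O(\delta_j^2/\Lambda+\Lambda^{-2})$.

The average of the $bE$ estimates therefore has variance at most

$$\frac C{bE}\Big(\frac{\delta_j^2}\Lambda+\frac1{\Lambda^2}+\delta_j^41_{\{bE<2^j\}}\Big)\le\frac Cb\Big(\frac{2^j\delta_j^2}n+\frac{4^j}{n^2}\Big).$$

To check this inequality, suppose first that $n\delta_j^2\ge2^j$. Then $1/\Lambda\le2\delta_j^2$, and $bE<2^j$ forces $E\asymp n\delta_j^22^{-j}$. In the opposite case $E=1$ and $\delta_j^2\le1/\Lambda$.

Since $1/b\le2^{-j}+1/k_1$, the standard deviations sum over $j$ to at most

$$C\Big(\frac{2^{-ms}}{\sqrt n}+\frac{\sqrt K}n+\frac{(1+K^{1/2-s})\log n}{\sqrt{nk_1}}+\frac{2^{j_1}}{n\sqrt{k_1}}\Big)=o(\varrho_n).$$

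Here we used $K^{1/2-s}/\sqrt{nk}\asymp e_nk^{-1/4}$. Running all these levels in parallel takes $O(k_1\log^2n)=o(S)$ bits.

**Step 4: the finest levels.** A *design* is an integer-valued function $j(\cdot)$, constant on intervals of level $2m$, with $|j-j_*|\le W$. It defines a partition $\mathcal P$ whose cell at $x$ has level $j(x)$. Let $u^{\mathcal P}$ be the corresponding projection, and put

$$A=\int\tilde q\tilde\psi\,2^{j}\asymp K,\qquad B=\int\tilde q\sum_{l\ge j}2^lb_l^2\asymp e_n .$$

The design is chosen from the pilot in Step 5. Select each level-$j_1$ interval $I$ independently with probability

$$\pi_I=(1-\eta)k\,\tilde q\tilde\psi/A\asymp k/K,$$

the step functions being evaluated on $I$. The interval $I$ contains $r_I\asymp\log^3n$ cells $Q\in\mathcal P$. Let $N_Q$ be the vector of counts in $Q$, put $V_Q=\tilde a\cdot N_Q$, and let $\bar V_I=\tilde a\cdot N_I/r_I$.

For each selected $I$, store its address and $N_I$ exactly. Store each integer $n_0V_Q$ only **modulo** $\lceil n_0\sqrt\lambda\log^2n\rceil$. This is the usual device of coding with side information. We have

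$$|\mathbb EV_Q-\mathbb E\bar V_I|^2\le C\lambda^2\delta_{j_1}^2\le C\lambda\, n\tau_n\log^6n\le\lambda n^{-c}. \tag{4.5}$$

Hence, with probability tending to one, $|V_Q-\bar V_I|\le\sqrt\lambda\log n$ for all cells. Every stored $V_Q$ can then be recovered exactly at the end.

The number of stored cells is $(1-\eta+o_P(1))k$, and each takes $\frac12\log_2\lambda+O(\log\log n)$ bits. Everything else takes $o(S)$ bits. The procedure thus fits in $S$ bits with probability tending to one.

Define

$$U_I=\frac1{n'^2|Q|}\Big[\sum_{Q\subset I}(V_Q-\bar V_I)^2-\Big(1-\frac1{r_I}\Big)\sum_i\tilde a_i^2N_{I,i}\Big],\qquad U=\sum_{I\text{ selected}}\frac{U_I}{\pi_I},$$

where $|Q|$ is the common length of the cells in $I$. Independence of the Poisson counts gives

$$\mathbb EU=\int\big(\tilde a\cdot(u^{\mathcal P}-u^{(j_1)})\big)^2 .$$

Let $V_Q^\circ=V_Q-\mathbb EV_Q$. By (4.5), the bracket in $U_I$ equals $\sum_Q\big((V_Q^{\circ})^2-\operatorname{Var}V_Q\big)$ plus a remainder of $L^4$ norm $o(\lambda\sqrt{r_I})$. By (2.1), $\operatorname{Var}V_Q\sim n|Q|q\psi$, and the kurtosis of $V_Q$ tends to $3$. Thus $\mathbb EU_I^2\sim2r_I(q\psi)^2/n^2$, and $\mathbb EU_I^4\le C(\mathbb EU_I^2)^2$. It follows that

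$$\operatorname{Var}U\sim\sum_I\frac{2r_I(\tilde q\tilde\psi)^2}{n^2\pi_I}=\frac{A^2\tau_n^2}{1-\eta}. \tag{4.6}$$

The summands are independent over $I$, and the expected number selected tends to infinity. Lyapunov's theorem shows that $U$ is asymptotically normal.

The statistic $\mathcal S_n$ is also a sum of independent contributions from the intervals $I$. By the Cauchy–Schwarz inequality, its correlation with $U$ is $O(\max_I\sqrt{\pi_I})=o(1)$. If $\sigma_u\ge n^{-1/4}$, Lyapunov's theorem applies to $\mathcal S_n+U$. Otherwise $\mathcal S_n=o_P(n^{-1/2})$. In either case,

$$\mathcal S_n+U-\mathbb EU=\hat v\zeta_n+o_P(\varrho_n),\qquad \hat v^2=\frac{\tilde\sigma^2}n+\frac{A^2\tau_n^2}{1-\eta},\qquad\zeta_n\rightsquigarrow N(0,1).$$

For the bias, Taylor's formula at $u^{(j_1)}$ gives

$$J(u)-J(u^{(j_1)})=\int\big(\tilde a\cdot(u-u^{(j_1)})\big)^2+O\big(\delta_{j_1}2^{-j_1}+\delta_{j_1}^2/n_0+\delta_{j_1}^3\big).$$

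The error is $o(e_n)$, since $s<1$. By orthogonality, the integral equals $\mathbb EU+\int(\tilde a\cdot(u-u^{\mathcal P}))^2$. By Parseval's identity, Assumption 1 and (2.1), the last term lies in $[0,(1+o(1))B]$.

Let $\hat J$ be the sum of the estimates from Steps 2, 3 and 4, and let $\hat B=B$. The expansion in the theorem follows.

**Step 5: the design.** Choose the design that minimizes

$$B+2z\sqrt{\tilde\sigma^2/n+A^2\tau_n^2}=\max_{x,y}\big\{B+xA\tau_n+y\tilde\sigma/\sqrt n\big\},$$

where $(x,y)$ ranges as in (2.2).

Consider the convex hull of the pairs $(A,B)$ given by designs that are constant on level-$m$ intervals. Each of its points is a mixture of three such pairs. Splitting every level-$m$ interval in the mixing proportions realizes this point by a design, up to relative error $O(2^{-m})$.

On the hull, the minimax theorem allows us to minimize first. We have

$$w(t)=\min_{j\ge0}\Big\{t(2^j-1)+\sum_{l\ge j}2^lb_l^2\Big\}.$$

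For $t\le C\tau_n$ and large $W$, restricting $j$ to $|j-j_*|\le W$ increases this minimum by at most $C2^{-2sW}e_n$. Therefore

$$\hat B+2z\hat v\le(1-\eta)^{-1/2}\big(\ell_n(u)+C2^{-2sW}e_n\big)+o_P(\varrho_n).$$

All the estimates are uniform in $u$. Letting $\eta\to0$ and $W\to\infty$ slowly enough completes the proof. ∎

### 4.3. Proof of Theorem 3

Fix $x,y\ge0$ and $W$. Let $u^*$ be a fixed $\nu$-tuple of dyadic step densities satisfying the inequalities of Assumption 1 strictly. Let $\zeta$ be a fixed $\nu$-tuple of dyadic step functions with $\int\zeta_i=0$ and $\sum_i\int\zeta_i^2/u_i^*\le1$. Put $u^1=u^*+y\zeta/\sqrt n$.

Choose real numbers $c_{iQ}$, for $Q\in\mathcal Q$, such that

$$\tau_{iQ}:=c_{iQ}^2\int_Qu_i^*\qquad\text{satisfies}\qquad\sum_i\tau_{iQ}\le x\tau_n .$$

In particular $c_{iQ}=O(K^{-s})$. For independent uniform signs $\varepsilon_Q$, set

$$u_i^\varepsilon=u_i^1\prod_{Q\in\mathcal Q}(1+c_{iQ}\varepsilon_Qh_Q).$$

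These are probability densities, and they converge uniformly to $u_i^*$.

**Proposition 1.** *Suppose that every $u^\varepsilon$ lies in $\mathcal F^\nu$. If $S$-bit tests reject with probability at most $\alpha+o(1)$ under $u^*$, then their power averaged over $\varepsilon$ is at most $\Phi(\sqrt{x^2+y^2}-z)+o(1)$.*

*Proof.* We condition on the seed, and all bounds are uniform in it. Expectations refer to the mixture over $\varepsilon$ unless stated otherwise. We write $\chi^2(p\|p')=\int(p-p')^2/p'$.

**Step 1: the posterior mean.** Given the first $t$ rounds, the signs are independent, with means

$$\bar\varepsilon_Q=\tanh\Big(\sum_i\operatorname{artanh}(c_{iQ})H_{iQ}\Big),\qquad H_{iQ}=\sum_{r\le t}h_Q(Z_{ri}).$$

The posterior mean of $u_i^\varepsilon$ is therefore

$$u_i^1\Big(1+\sum_Qc_{iQ}\Pi_{iQ}\bar\varepsilon_Qh_Q\Big).$$

Here $\Pi_{iQ}=1+O(K^{-s})$ is the value on $Q$ of the product of the factors $1+c_{iQ'}\bar\varepsilon_{Q'}h_{Q'}$ over the strict ancestors $Q'\in\mathcal Q$ of $Q$.

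Let $D_t$ be the vector of Theorem 1 for $u=u^\varepsilon$. Define $R_{iQ}$ by

$$\Pi_{iQ}\bar\varepsilon_Q=\sum_{i'}\operatorname{sign}(c_{i'Q})\sqrt{\tau_{i'Q}}\,D_{t,i'Q}+R_{iQ}. \tag{4.7}$$

We have $H_{iQ}=\sqrt{p_{iQ}}D_{t,iQ}+c_{iQ}\varepsilon_QN_{iQ}$, where $N_{iQ}$ is the count in $Q$. Outside an event of negligible probability, $|D_{t,iQ}|\le\sqrt n\log n$ and $N_{iQ}\le C\lambda$. Expanding the hyperbolic tangent then gives

$$|R_{iQ}|\le C\sqrt{n\tau_n}\,\big(\sqrt{n\tau_n}+K^{-s}+n^{-1/2}\big)\log^3n\le r_n:=n^{-c}\sqrt{n\tau_n}.$$

Fix $i$ and a level. Condition on the counts at that level and on the signs at coarser levels. The variables $R_{iQ}$ at this level are then independent. They are also symmetric, since negating $\varepsilon_Q$ and all the $H_{i'Q}$ negates $R_{iQ}$.

Their vector $R'$, truncated at $r_n$, therefore satisfies $\mathbb Ee^{\langle b,R'\rangle}\le e^{r_n^2|b|^2/2}$ for all $b$. By Jensen's inequality, $|\mathbb E[R'\mid\mathcal E]|^2\le2r_n^2\log(1/\mathbb P(\mathcal E))$ for every event $\mathcal E$ of positive probability. There are boundedly many levels. So any statistic $M$ with at most $2^{2S}$ values satisfies

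$$\mathbb E\big|\mathbb E[R\mid M]\big|^2\le Cr_n^2S=o(n\tau_nk). \tag{4.8}$$

**Step 2: the information in one round.** Let $M_t^+$ consist of $M_{t-1}$ and the level-$(j_*+W+1)$ cells containing the coordinates of $Z_t$. It is the state at time $t$ of a procedure with $S+O(\log n)$ bits. Theorem 1 applies to it for each $\varepsilon$, and conditional Jensen gives

$$\mathbb E\big(|\mathbb E[D_t\mid M_t^+]|^2-tk\big)_+=o(nk). \tag{4.9}$$

Put $\Gamma_t=\sum_i\chi^2\big(\mathbb E[u_i^\varepsilon\mid M_t^+]\,\big\|\,u_i^*\big)$. Orthogonality of the Haar functions gives

$$\Gamma_t\le\frac{y^2}n+(1+o(1))\sum_{i,Q}\tau_{iQ}\big(\mathbb E[\Pi_{iQ}\bar\varepsilon_Q\mid M_t^+]\big)^2 .$$

By (4.7) and the Cauchy–Schwarz inequality, the square root of the last sum is at most

$$x\tau_n\big|\mathbb E[D_t\mid M_t^+]\big|+\sqrt{x\tau_n}\,\big|\mathbb E[R\mid M_t^+]\big| .$$

Since $\tau_n^2k=2/n^2$, (4.8) and (4.9) yield, uniformly in $t$,

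$$\mathbb E\big(\Gamma_t-y^2/n-2x^2t/n^2\big)_+=o(1/n). \tag{4.10}$$

Let $\bar p_t$ be the density of $Z_t$ given $M_{t-1}$. Let $p^*$ be its density under $u^*$, and put $\chi_t^2=\chi^2(\bar p_t\|p^*)$. We claim that

$$\chi_t^2\le(1+o(1))\,\mathbb E[\Gamma_t\mid M_{t-1}].$$

For $\nu=1$, this is convexity of $\chi^2$. For $\nu=2$, factor $\bar p_t$ into the density of $X_t$ and the conditional density of $Y_t$. The likelihood ratio of the first factor is uniformly $1+o(1)$. Hence $\chi_t^2$ is at most the $\chi^2$ of the first factor, plus $1+o(1)$ times the mean $\chi^2$ of the second. The second factor depends on $X_t$ only through its finest cell, so convexity applies to both terms.

Thus (4.10) also holds with $\chi_t^2$ in place of $\Gamma_t$.

**Step 3: reduction to a Gaussian shift.** Let $\mathbb Q$ be the law under which $Z_t$, given the entire past, has density $\bar p_t(\cdot\mid M_{t-1})$. By induction, each $M_t$ has the same law under $\mathbb Q$ as under the mixture. The test therefore has the same power under both. Moreover, $\chi_t^2$ is a function of $M_{t-1}$, so

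$$\sum_{t\le n}\chi_t^2\le x^2+y^2+o_{\mathbb Q}(1).$$

Fix $b>\sqrt{x^2+y^2}$. Replace $\bar p_t$ by $p^*$ from the first time at which the partial sum would exceed $b^2$. This changes $\mathbb Q$ by $o(1)$ in total variation. Let $V\le b^2$ be the resulting total.

Append one further observation, which the test ignores. Its law is $N(0,1)$ under the null, and $N(\sqrt{b^2-V},1)$ given the past under the modified alternative.

Under the null, the variables $\xi_t=\bar p_t(Z_t)/p^*(Z_t)-1$ are martingale differences. They are uniformly $o(1)$, and their conditional variances add up to $V$. With $G$ the appended observation, the log-likelihood ratio is

$$\sum_t\xi_t+\sqrt{b^2-V}\,G-\frac{b^2}2+o_P(1).$$

Split $G$ into $n$ independent Gaussian increments. We obtain a martingale array that satisfies the conditional Lindeberg condition and has total conditional variance exactly $b^2$. By the martingale central limit theorem [20, Corollary 3.1], the log-likelihood ratio converges in law to $N(-b^2/2,b^2)$.

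Le Cam's third lemma and the Neyman–Pearson lemma bound the power by $\Phi(b-z)+o(1)$. Let $b\downarrow\sqrt{x^2+y^2}$. ∎

**Lemma 3.** *Given $u^0$, $\mathcal U$, $x,y\ge0$ and $\eta>0$, the construction can be arranged so that, for large $n$, $u^*$ and every $u^\varepsilon$ lie in $\mathcal U$, and*

$$J(u^\varepsilon)-J(u^*)\ge(1-\eta)\big(y\sigma_{u^0}/\sqrt n+\omega_{u^0}(x\tau_n)\big).$$

*If the components of $u^0$ are uniform, we can take $u^*=u^0$.*

*Proof.* Fix a small $\eta'>0$. Obtain $u^*$ by projecting $u^0$ at a large fixed level and mixing it slightly with the uniform density. It can be made arbitrarily close to $u^0$.

If $y\sigma_{u^0}=0$, take $\zeta=0$. Otherwise take a normalized step approximation of the functions $u_i^0(\phi_i-\mathbb E\phi_i)/\sigma_{u^0}$. In both cases

$$J(u^1)-J(u^*)\ge(1-\eta')y\sigma_{u^0}/\sqrt n .$$

Evaluate $a,q,\psi$ at $u^*$. For $Q\in\mathcal Q$ of level $l$, set

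$$\bar\beta_Q^{\,2}=(1-\eta')\min(x\tau_n\psi,b_l^2),\qquad c_{iQ}=\frac{\operatorname{sign}(a_i)\,\bar\beta_Q}{u_i^*|Q|^{1/2}} .$$

By (2.1), $\sum_i\tau_{iQ}=\bar\beta_Q^{\,2}/\psi\le x\tau_n$. For $Q\in\mathcal Q$, the Haar coefficient of $u_i^\varepsilon$ is $(1+o(1))\operatorname{sign}(a_i)\varepsilon_Q\bar\beta_Q$. Its other coefficients are those of $u_i^1$. Hence $u^\varepsilon\in\mathcal U$ for large $n$.

If $x=0$ we are done. If $x>0$, expand $J$ at $u^1$. The difference $u^\varepsilon-u^1$ has mean zero on each interval of level $j_*-W$, so the linear term is $O(K^{-1-s})$. The cubic remainder is $O(K^{-3s})$. Parseval's identity and (2.1) then give

$$J(u^\varepsilon)-J(u^1)=(1-\eta')\sum_{|l-j_*|\le W}2^l\int q\min(x\tau_n\psi,b_l^2)+o(e_n).$$

The omitted levels contribute $O((2^{-W}+2^{-2sW})e_n)$ to $\omega_{u^*}(x\tau_n)$. Finally, $w(ct)\le\max(1,c)w(t)$, so $\omega_{u^*}/\omega_{u^0}$ is uniformly close to $1$ when $u^*$ is close to $u^0$. Take $\eta'$ small and $W$ large. ∎

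*Proof of Theorem 3.* Suppose that such intervals exist. Pass to a subsequence along which maximizers in (2.2) for $u^0$ converge. Multiply their limit by a constant slightly below $1$, and call the result $(x,y)$. Then $\sqrt{x^2+y^2}<2z$.

By concavity of $w$, the bound $w(t)\le Ct^{2s/(2s+1)}$ and Lemma 3, we can arrange that

$$\Delta_n:=\min_\varepsilon J(u^\varepsilon)-J(u^*)>(1-\eta)\ell_n(u^0).$$

Reject when $\hat J_+\ge J(u^*)+\Delta_n$. By validity, this test has power at least $1-\alpha-o(1)$ at every $u^\varepsilon$. Under $u^*$, rejection together with the length bound forces $\hat J_->J(u^*)$. So the size is at most $\alpha+o(1)$.

Proposition 1 now gives $1-\alpha\le\Phi(\sqrt{x^2+y^2}-z)<\Phi(z)=1-\alpha$, a contradiction. ∎

### 4.4. Proof of Theorem 4

**(a)** The extra conditions on $\phi$ and Taylor's formula give $J\asymp\|f-g\|_2^2$. If $J\to0$, the oscillation bound of Assumption 1 gives $\|f-g\|_\infty\to0$, and then $J\sim\int a_1^2(f-g)^2$.

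Use Steps 1 and 4 of Subsection 4.2, taking $\tilde a=\tilde a_1(1,-1)$ when $\nu=2$. Choose the design that minimizes $B+xA\tau_n$. For large fixed $W$, this minimum is $\omega_u(x\tau_n)+o(e_n)$. By orthogonality,

$$\int\tilde a_1^2(f-g)^2=\vartheta+\mathbb EU+B_n,\qquad \vartheta:=\int\tilde a_1^2\big(f^{(j_1)}-g^{(j_1)}\big)^2 .$$

We always have $0\le B_n=O(e_n)$ and $U-\mathbb EU=O_P(e_n)$. When $J\to0$, we also have $B_n\le(1+o(1))B$, and $U$ is asymptotically normal with variance (4.6).

It remains to estimate $\vartheta$. For intervals $I$ of level $j_1$, put $V_I=\tilde a_1(N_I-n'|I|)$ if $\nu=1$, and $V_I=\tilde a\cdot N_I$ if $\nu=2$. The statistic

$$\frac{2^{j_1}}{n'^2}\Big(\sum_IV_I^2-\sum_{I,i}\tilde a_i^2N_{I,i}\Big)$$

has mean $\vartheta$ and variance $O(2^{j_1}/n^2+\vartheta/n)$.

The sketch of Alon, Matias and Szegedy [19] estimates $\sum_IV_I^2$ without bias and with relative variance at most $2/k_1$. It averages the squares of $k_1$ linear forms with four-wise independent signs, and takes $O(k_1\log n)=o(S)$ bits. Substituting it gives an estimator with

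$$\hat\vartheta-\vartheta=O_P\Big(\frac{\sqrt K}n+\sqrt{\frac\vartheta n}+\frac{\vartheta+2^{j_1}/n}{\sqrt{k_1}}\Big)=o_P(\vartheta+e_n).$$

Reject when $\hat\vartheta+U>zA\tau_n/\sqrt{1-\eta}$. Under $H_0$ we have $\vartheta=\mathbb EU=0$, so the size tends to $\alpha$.

For a sequence of alternatives, it suffices by passing to subsequences to consider two cases. If $J/e_n\to\infty$, then $(\vartheta+\mathbb EU)/e_n\to\infty$ and the power tends to one. If $J=O(e_n)$, then

$$\vartheta+\mathbb EU\ge\omega_u(x\tau_n)-B-o(e_n)=xA\tau_n-o(e_n),$$

and the power is at least $\Phi(x\sqrt{1-\eta}-z)-o(1)$. Let $\eta\to0$ slowly.

**(b)** Fix $x'>x$. The levels with $b_l^2\ge x'\tau_n\psi$ contain of order $K$ coefficients. Hence $\omega_u(x'\tau_n)\ge(1+c)\omega_u(x\tau_n)$ for some $c=c(x,x')>0$.

Apply Lemma 3 with uniform $u^0$, parameters $(x',0)$ and a small $\eta$. Every $u^\varepsilon$ then belongs to $\mathcal A_n(x)$ for large $n$. Proposition 1 bounds the minimal power by $\Phi(x'-z)+o(1)$. Let $x'\downarrow x$. ∎

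### 4.5. Proofs of Corollaries 1 and 2

*Corollary 1.* The condition on $\gamma$ gives $\sqrt n\,e_n\to\infty$. Thus $\ell_n\sim\omega(\tau)$, with $\tau=2z\tau_n$. Since $w(t)/t$ is nonincreasing and $\int(1-f)=0$,

$$\omega_{D_{KL}(g,f)}(\tau)-\omega_{D_{KL}(f,g)}(\tau)=\frac12\int\frac{1-f}f\cdot\frac{w(\tau f)}f\ \ge\ \frac{w(\tau)}2\int\frac{1-f}f=\frac{w(\tau)}2\int\frac{(1-f)^2}f .$$

Both lengths are of order $w(\tau)$, and the last integral is positive. ∎

*Corollary 2.* The displayed condition on $S$ is equivalent to $\sqrt n\,e_n\to0$. When it holds, (2.2) gives $\ell_n(u)\sim2z\sigma_u/\sqrt n$.

Otherwise $\sqrt n\,e_n\ge c$ along a subsequence. By concavity, $\sqrt n\,\omega_u(x\tau_n)\ge c'x$ for $0\le x\le2z$. Taking $y=\sqrt{4z^2-x^2}$ loses only $O(x^2)$ in the first term of $\sqrt n\,\ell_n(u)$. A small fixed $x>0$ therefore keeps $\sqrt n\,\ell_n(u)$ above $2z\sigma_u$ by a positive constant along that subsequence.

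For $S\asymp n^{1/4}\log n$, the condition reads $1/(2s)-1<1/4$, that is, $s>2/5$. ∎

## References

[1] The source manuscript, on consistency and asymptotic normality of wavelet plug-in estimators of divergence measures (supplied without title or author names).

[2] P. J. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

[3] L. Birgé and P. Massart (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

[4] G. Kerkyacharian and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

[5] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman (2014). Nonparametric estimation of Rényi divergence and friends. arXiv:1402.2966.

[6] T. B. Berrett and R. J. Samworth (2019). Efficient functional estimation and the super-oracle phenomenon. arXiv:1904.09347.

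[7] Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[8] D. L. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

[9] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao (2019). Communication and memory efficient testing of discrete distributions. arXiv:1906.04709.

[10] C. L. Canonne and J. Q. Yang (2023). Simpler distribution testing with little memory. arXiv:2311.01145.

[11] J. Acharya, S. Bhadane, P. Indyk and Z. Sun (2019). Estimating entropy of distributions in constant space. arXiv:1911.07976.

[12] Optimal sample complexity for streaming entropy estimation (2026). arXiv:2612.32352.

[13] M. Quan and Z. Lin (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

[14] M. Braverman, S. Garg and D. P. Woodruff (2020). The coin problem with applications to data streams. *Proc. FOCS.*

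[15] L. P. Barnes, Y. Han and A. Özgür (2019). Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[16] Z. Wu, Z. Wang and M. Deng (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

[17] D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

[18] V. Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

[19] N. Alon, Y. Matias and M. Szegedy (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58.

[20] P. Hall and C. C. Heyde (1980). *Martingale Limit Theory and Its Application.* Academic Press.
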